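# How much distrust can a sparse network take? A threshold at 3/√2 for robust dominant set clustering in unweighted graphs of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider dominant set clustering in unweighted graphs with $n$ vertices and fixed maximum degree $d\ge3$, when the adjacency matrix is uncertain within a Frobenius ball of fixed radius $\rho$. Bomze, Kahr and Leitner showed that this robust problem is again a Standard Quadratic Optimization Problem. They also showed that nominal dominant sets are cliques, which makes the nominal problem easy on such graphs. We determine how far this tractability extends. For $\rho<3/\sqrt2$ there are only $O(n)$ robust dominant sets (supports of strict local maximizers), whereas for $3/\sqrt2<\rho<d$ there can be $2^{\Omega(n)}$. For rational $\rho$, the robust problem is solvable in polynomial time in the first range and NP-hard in the second. Since it is concave for $\rho\ge d$, this settles its complexity for every rational radius and every degree bound $d\ge3$.

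## 1 Introduction

A robust counterpart is most useful if it is no harder than the nominal problem. Bomze, Kahr and Leitner [6] studied this question for the *Standard Quadratic Optimization Problem (StQP)*, which asks for the maximum of a quadratic form over
$$\Delta^n=\{x\in\mathbb R^n_+:e^\top x=1\},$$
where $e$ is the all-ones vector. Their theorem on ellipsoidal uncertainty gives, in particular,
$$\min_{U=U^\top,\ \|U\|_F\le\rho}x^\top(A+U)x=x^\top(A-\rho I)x .$$
So the robust problem is an StQP of the same size. The same diagonal shift arises from chance-constrained and Wasserstein models [4, 5].

The main application in [6] is community detection by *dominant sets* [17], where $A$ is the adjacency matrix of a network. Propositions 8 and 9 of [6] show that nominal dominant sets are connected and even form cliques. A graph of maximum degree $d$ therefore has at most $2^dn$ of them. The experiments in [6] also produce a robust community that is not a clique. This suggests that the robust problem may be harder than the nominal one on the *same* graphs, although both are StQPs. We determine the radii for which this happens.

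**Definition 1. (Robust dominant sets).** Let $G=(V,E)$ be a simple unweighted graph with $n$ vertices and adjacency matrix $A$, and let $\rho\ge0$. A *robust dominant set* is the support of a strict local maximizer of
$$\max_{x\in\Delta^n}x^\top Bx,\qquad B:=A-\rho I. \tag{1}$$

**Theorem 1. (Threshold).** *Fix an integer $d\ge3$ and a real number $\rho\ge0$. Consider (1) on unweighted graphs of maximum degree at most $d$.*

*(a) If $\rho<3/\sqrt2$, every such graph has $O(n)$ robust dominant sets. For rational $\rho$, a global maximizer can be computed in polynomial time.*

*(b) If $3/\sqrt2<\rho<d$, then for every large $n$ some such graph has $2^{\Omega(n)}$ robust dominant sets. For rational $\rho$, it is NP-hard to decide whether the optimal value reaches a given rational number, and there is no fully polynomial approximation scheme unless P = NP.*

*(c) If $\rho\ge d$, there is at most one robust dominant set. For rational $\rho$, a global maximizer can be computed in polynomial time.*

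Part (c) is immediate, because $B$ is then negative semidefinite and convex quadratic optimization applies [11]. We make no claim for the single irrational radius $\rho=3/\sqrt2$.

Program (1) also appears in annealing heuristics for cliques [3] and in hierarchical clustering [16]. Beretta et al. [2] study its KKT points. General StQPs are NP-hard [15] and can have exponentially many strict local maximizers [7]. For quadratic problems over a box, Del Pia and Khajavirad [9] prove hardness already at treewidth two. In those hardness and multiplicity results, either the graph is dense or the coefficients may be chosen. In (1) the degree and the diagonal are fixed, and all other entries are 0 or 1. We are not aware of an earlier threshold in this setting.

The constant $3/\sqrt2$ is familiar from spectral graph theory, where Woo and Neumaier [21] described the graphs whose spectral radius does not exceed it. In Theorem 1 the spectral radius of $G$ may be as large as $d$. Our constructions use Shearer's greedy caterpillars [18], the gradual thinning of graphs of large girth as in Alon and Wei [1], and consistency graphs [10] of expander codes [19, 20]. Chaudhuri and Fiete [8] used such codes to obtain exponentially many stable states in weighted Hopfield networks.

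**Contribution and outline.** In Section 2 we strengthen the connectedness result of [6] and deduce Theorem 1(a). In Section 3 we show that small unweighted graphs can imitate a prescribed diagonal entry with exponential precision. Section 4 uses them to simulate the quadratic form of any regular graph, and Section 5 derives Theorem 1(b).

### 1.1 Further notation and terminology; optimality conditions

All constants, including those in $O(\cdot)$, depend only on $d$ and $\rho$. We use Euclidean and spectral norms. The adjacency matrix of a graph $F$ is $A_F$, and its largest eigenvalue is $\lambda_1(F)$. The set of vertices within distance $k$ of $a$ in $G$ is $N_k(a)$. The *boundary* $\partial S$ consists of the vertices of $S$ that have a neighbor outside $S$.

A local maximizer $x$ of (1) with support $S$ and value $\mu=x^\top Bx$ satisfies
$$[Bx]_i=\mu\quad(i\in S),\qquad 0\le[Bx]_i\le\mu\quad(i\notin S). \tag{2}$$
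We call $x$ *rigid* if $\xi^\top B\xi<0$ for all $\xi\neq0$ that are supported in $S$ and satisfy $e^\top\xi=0$. Strict local maximizers are rigid. So are global maximizers of minimal support, because a direction with $\xi^\top B\xi=0$ would lead to a maximizer with smaller support.

By strict concavity, a rigid $x$ is the only local maximizer on the face of $\Delta^n$ spanned by $S$. It is also determined by the equations in (2) together with $e^\top x=1$. In particular, the supports of distinct rigid maximizers are incomparable under inclusion.

**Remark 1.** The combinatorial definition of dominant sets also requires $[Bx]_i<\mu$ for $i\notin S$. Our upper bounds cover this narrower notion. For transcendental $\rho$ the two notions agree. Indeed, an equality $[Ax]_i=\mu$ with $i\notin S$ would then be an identity between rational functions of $\rho$. But as $\rho\to\infty$, the solution of the equations has bounded $x$ and $\mu\to-\infty$.

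## 2 Below the threshold

Throughout this section $0\le\rho<3/\sqrt2$.

### 2.1 Connectedness survives cuts near the boundary

**Lemma 2. (One large component).** *Let $S$ be the support of a local maximizer $x$ with value $\mu>0$. Let $W\subseteq S$ consist of $q$ vertices, each within distance $j$ of $\partial S$. Then at most one component of $G[S\setminus W]$ has more than $2d^2q\,16^{j+1}$ vertices. In particular, $G[S]$ is connected.*

*Proof.* Put $u=x/\mu$. The inequalities in (2) give $u_i\le1$ on $\partial S$. For adjacent vertices $i,i'$, (2) gives $u_{i'}\le1+3u_i$. Hence $u$ is at most $b:=4^{j+1}$ on $W$ and its neighbors.

Let $C$ be a component of $G[S\setminus W]$, and let $\xi$ equal $u$ on $C$ and zero elsewhere. At most $dq$ edges join $C$ to $W$, so
$$|C|=\sum_{i\in C}[Bu]_i\le d\,e^\top\xi+dqb,\qquad \xi^\top B\xi\ge e^\top\xi-dqb^2 .$$
Thus $|C|>2d^2qb^2$ implies $\xi^\top B\xi>0$. Two such components give two $B$-orthogonal vectors on which the form is positive. A nontrivial combination of them has coordinate sum zero, which contradicts second-order optimality. Connectedness is the case $q=0$. □

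A *$k$-spider* consists of three paths of $k$ edges that share one end and are otherwise disjoint. Give the value $2^{-j/2}$ to its vertices at distance $j$ from the center. As $k\to\infty$, the Rayleigh quotient of this vector tends to $6\sqrt2/4=3/\sqrt2$. We may therefore fix $k$ such that (1) has a positive optimal value $\mu_0$ on the $k$-spider.

**Lemma 3. (No three tentacles).** *There is a constant $L$ with the following property. Let $S$ be as in Lemma 2, and suppose that $G[S]$ has no $k$-spider as a subgraph. Then $G[S]$ does not contain three disjoint paths of $L$ vertices that each start within distance $k$ of $\partial S$.*

*Proof.* Given three such paths, let $W$ consist of the first $k$ vertices of each. If $L$ is large, Lemma 2 with $q=3k$ and $j=2k$ puts the three remainders into one component of $G[S\setminus W]$. Join the first vertices of the remainders by a minimal tree in that component. Together with $W$, this tree contains a $k$-spider. □

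### 2.2 Linearly many candidates

*Proof of Theorem 1(a).* Let $S$ be the support of a rigid maximizer $x$ with value $\mu$.

If $\mu<0$, then $S=V$ by (2). If $\mu=0$, then $S$ is a union of components of $G$. The restriction of $x$ to each of them lies in the kernel of $B$, so rigidity leaves only one component.

Now let $\mu>0$, so that $G[S]$ is connected. If $\partial S=\emptyset$, then $S$ is again a component. If $G[S]$ contains a $k$-spider, then $\mu\ge\mu_0$, since $x$ is optimal on its face. Moreover,
$$|S|\,\mu=\sum_{i\in S}[Bx]_i\le d. \tag{3}$$
So $S$ is one of the $O(n)$ connected sets with at most $d/\mu_0$ vertices.

Call the remaining supports *thin*. A thin support cannot have three boundary vertices at mutual distance greater than $2L$, because they would start three paths excluded by Lemma 3. We can thus choose $a,b\in\partial S$, possibly equal, with
$$\partial S\subseteq N_{2L}(a)\cup N_{2L}(b).$$
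Put $X=N_{2L+1}(a)\cup N_{2L+1}(b)$. Then $S$ is the component of $a$ after $X\setminus S$ is deleted from $G$. Each pair $(a,b)$ therefore gives $O(1)$ candidates.

Altogether we have an explicit list of $O(n^2)$ sets that contains all rigid supports. For each set we solve the equations in (2) with $e^\top x=1$, and keep the solution if it is unique and nonnegative. The best point kept is a global maximizer. This proves the algorithmic claim.

To improve the count to $O(n)$, fix $a$ and the set $S\cap N_{2L+1}(a)$. There are $O(n)$ choices. Let $S\ne S'$ be thin supports with these data and with second centers $b,b'$. We claim that $a,b,b'$ cannot have mutual distances greater than $6L+k$. This confines all second centers to two balls of constant radius and finishes the proof.

Suppose otherwise, and let $Z$ be the component of $a$ in $G[S\cap S']$. Since $G[S]$ is connected and $S\not\subseteq S'$, some $z'\in Z$ has a neighbor in $S\setminus S'$. Then $z'\in\partial S'$. As $S$ and $S'$ agree on $N_{2L+1}(a)$, we get $z'\in N_{2L}(b')$. Likewise there is $z\in Z\cap\partial S\cap N_{2L}(b)$.

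The vertices $a,z,z'$ have mutual distances greater than $2L+k$. A minimal tree joining them in $Z$ consists of three legs, possibly trivial, with a common center. There is no $k$-spider, so one leg has fewer than $k$ edges, and the other two have more than $2L$. By symmetry between $S$ and $S'$, assume that the short leg ends at $a$ or $z$. Then the center is within distance $k-1$ of $\partial S$, and one long leg ends in $\partial S$. Take the first $L$ vertices after the center on each long leg, and the last $L$ vertices of a long leg ending in $\partial S$. These three paths contradict Lemma 3. □

Disjoint copies of $K_4$ show that the linear order is attained.

## 3 Imitating weights by unweighted graphs

From now on $3/\sqrt2<\rho<d$. Define $\theta\in(0,1)$ by $\theta+1/\theta=\rho$, so that $\theta^2<1/2$.

Call a graph $F$ *admissible* if its maximum degree is at most $d$ and $\lambda_1(F)<\rho$. Its resolvent is
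$$R_F=(\rho I-A_F)^{-1}=\sum_{j\ge0}\rho^{-j-1}A_F^j. \tag{4}$$
A vertex is *open* if its degree is less than $d$. The number $R_F(v,v)$ at an open vertex $v$ is called a *response*.

The Schur complement gives the following rule. Take at most $d-1$ disjoint admissible graphs, and join a new vertex to one open vertex of each. If the responses at these vertices sum to $s<\rho$, then the new graph is admissible, and the new vertex has response $1/(\rho-s)$. In particular, the responses at the ends of paths increase from $1/\rho$ towards $\theta$.

### 3.1 A finite set of digits

**Lemma 4.** *If $\rho\ge12/5$, there is a finite set $\Sigma\ni0$ of sums of at most $d-2$ responses such that $\max\Sigma>\rho-2$ and consecutive elements differ by less than $1-\theta$.*

*Proof.* Put $\gamma=(\rho-2)/(d-2)<1$. It suffices to find responses $b\le b'$ with
$$b<1,\qquad b'>\gamma,\qquad b'-b<1-\theta. \tag{5}$$
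Indeed, $\theta-1/\rho<1/\rho<1-\theta$ when $\rho\ge12/5$. So $0,b,b'$ and the responses of sufficiently many paths form a set $\Sigma_0$ whose gaps are less than $1-\theta$. We then take $\Sigma=\{j\max\Sigma_0+\sigma:0\le j\le d-3,\ \sigma\in\Sigma_0\}$.

Suppose that (5) has no solution. Then no response lies in $(\gamma,1)$. Call an admissible graph *quiet* if all its responses are less than 1, and hence at most $\gamma$.

Attaching a leaf at an open vertex $v$ of a quiet graph $F$ gives a quiet graph. The new leaf has response $1/(\rho-R_F(v,v))<1$. At any other open vertex $u$, the response grows by
$$\frac{R_F(u,v)^2}{\rho-R_F(v,v)}\le\frac{\gamma^2}{\rho-\gamma}\le\frac{\gamma^2}2<1-\theta,$$
so it stays at most $\gamma$ because (5) fails. The last inequality uses $\theta\le1/2$ if $\rho\ge5/2$, and $\gamma\le1/2$ otherwise. Since a single vertex is quiet, all trees of maximum degree at most $d$ are quiet.

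Fix a connected graph of maximum degree $d$ that has an open vertex and satisfies $\lambda_1>\rho$. For example, delete an edge on a cycle of a large connected $d$-regular graph. Let $s$ be its diameter. It has finite connected covers of girth at least $q$ for every $q$, all with the same $\lambda_1$.

Let $F$ be a connected subgraph of such a cover, with unit Perron vector $\psi$. Every vertex of $F$ is within distance $s$, in $F$, of a vertex that is open in $F$. Entries of $\psi$ at adjacent vertices differ by a factor of at most $d$. Hence
$$\sum_{v\text{ open}}\psi_v^2\ge\eta:=d^{-3s-1}.$$
Let $F^+$ arise from $F$ by attaching one leaf at every open vertex. Extending $\psi$ by zeros gives
$$\lambda_1(F^+)^2\ge\|A_{F^+}\psi\|^2\ge\lambda_1(F)^2+\eta. \tag{6}$$
In particular, $\lambda_1(F)^2<\rho^2-\eta$ whenever $F$ is a tree.

Start with the whole cover. While $\lambda_1(F)^2>\rho^2-\eta/2$, the graph $F$ has a cycle, and thus at least $q$ edges. Delete an edge $uv$ that minimizes $\psi_u\psi_v$, and pass to a component with largest $\lambda_1$. By the Rayleigh quotient, this lowers $\lambda_1$ by at most $d/q$. For large $q$ we stop with
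$$\rho^2-\eta<\lambda_1(F)^2\le\rho^2-\eta/2 .$$
Closed walks of length at most $q-2$ from an open vertex stay within a tree, so they contribute at most $\gamma$ to (4). The remaining terms tend to zero as $q\to\infty$. For large $q$, therefore, $F$ is quiet, and so is $F^+$. But (6) gives $\lambda_1(F^+)>\rho$, a contradiction. □

### 3.2 Greedy expansion

The next construction follows Shearer [18]. We need it with a prescribed degree bound, a geometric rate and a uniform spectral gap.

**Proposition 5. (Tuning).** *There is a constant $c_0>0$ such that, for all $g\in[\theta,\rho]$ and $0<\epsilon<1/2$, some admissible graph $F$ with $O(\log(1/\epsilon))$ vertices and $\lambda_1(F)\le\rho-c_0$ has a response in $[g-\epsilon,g]$. For rational $\rho,g,\epsilon$, it can be constructed in polynomial time.*

*Proof.* Take $\Sigma$ from Lemma 4 if $\rho\ge12/5$, and $\Sigma=\{0,1/\rho\}$ otherwise. In both cases $\delta:=\max\Sigma-\rho+2>0$. Let $\beta$ be $\theta$ plus the largest gap of $\Sigma$.

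Starting from $g_1=g$, let $\sigma_i$ be the largest element of $\Sigma$ for which
$$g_{i+1}:=\rho-\sigma_i-1/g_i\ge\theta .$$
The element 0 always qualifies. If $\sigma_i<\max\Sigma$, then $g_{i+1}<\beta$. Otherwise $g_{i+1}=2-\delta-1/g_i\le g_i-\delta$. Thus $g_i\le\rho$ for all $i$, and $g_i<\beta$ after a bounded number of steps. We claim that there are constants $C$ and $\kappa<1$ with
$$g_pg_{p+1}\cdots g_q\le C\kappa^{q-p+1}\qquad(p\le q). \tag{7}$$
We may discard the bounded initial segment. For $\rho\ge12/5$ the claim is then clear, since $\beta<1$.

Let $\rho<12/5$, so that $\beta=\theta+1/\rho<1/\theta$. Cut the sequence into runs after each index with $\sigma_i=1/\rho$. Within a run, $g_{i+1}-g_i=\rho-g_i-1/g_i\ge0$. A complete run $g_p,\dots,g_q$ other than the first has $g_p\le\rho-1/\rho-1/\beta$, and therefore
$$g_pg_q\le\kappa_0:=\beta\Big(\rho-\frac1\rho\Big)-1=1-\frac{\theta^2(1-\theta^2-\theta^4)}{(1+\theta^2)^2}<1 .$$
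For $q\ge p+2$, the recursion gives
$$1-g_{p+1}g_{q-1}=\frac{g_{q-1}}{g_p}(1-g_pg_q)\ge1-g_pg_q .$$
Pairing terms from the outside inwards shows that the product over the run is at most $\kappa_0^{(q-p+1)/2}$.

Fix $\kappa$ with $\max\{\sqrt{\kappa_0},\theta\}<\kappa<1$. On $[\kappa,\beta]$ the increment $\rho-g-1/g$ is bounded away from zero, so each run has only boundedly many terms above $\kappa$. An interval of indices consists of complete runs and at most two further pieces of runs. This proves (7).

Now take a path $v_1,\dots,v_t$. Join each $v_i$ to at most $d-2$ graphs from a fixed finite list, with total response $\sigma_i$. Call the result $F$, and define
$$\hat g_{t+1}=0,\qquad \hat g_i=1/(\rho-\sigma_i-\hat g_{i+1}).$$
Backward induction gives $0<\hat g_i\le g_i$. Hence $F$ is admissible and has response $\hat g_1$ at the open vertex $v_1$. From $g_i-\hat g_i=g_i\hat g_i(g_{i+1}-\hat g_{i+1})$ and (7) we obtain $g-\hat g_1=O(\kappa^{2t})$. So $t=O(\log(1/\epsilon))$ suffices. For rational data, the bit length of $g_i$ grows by $O(1)$ in each step.

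It remains to bound $\lambda_1(F)$. Let $z$ be a vector on $F$ with entries $z_i$ on the path, and put $z_0=0$ and $\xi_i=z_i-\hat g_iz_{i-1}$. If a graph $F'$ is joined to $v_i$ at its vertex $o$, put $\zeta_{F'}=z|_{F'}-z_iR_{F'}(\cdot,o)$. Completing squares yields
$$z^\top(\rho I-A_F)z=\sum_i\frac{\xi_i^2}{\hat g_i}+\sum_{F'}\zeta_{F'}^\top(\rho I-A_{F'})\zeta_{F'} .$$
The right side is $\Omega(\|\xi\|^2+\|\zeta\|^2)$. Since $z_i=\sum_{j\le i}\hat g_{j+1}\cdots\hat g_i\,\xi_j$, estimate (7) gives $\|z\|^2=O(\|\xi\|^2+\|\zeta\|^2)$. This provides $c_0$. □

## 4 Simulating regular graphs

Fix a rational $\rho_1\in(3/\sqrt2,\rho)$ and put $\tau=\rho_1/\rho<1$. The following standard estimate is the counterpart of the spider bound in Section 2.

**Lemma 6.** *For large $\ell$, a graph has $\lambda_1\le\rho_1$ if its maximum degree is at most 3, its girth is at least $\ell$, and its vertices of degree 3 have mutual distances at least $\ell$.*

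*Proof.* Write $\rho_1=\vartheta+1/\vartheta$ with $0<\vartheta<1$, so that $3\vartheta<\rho_1$. Put $f(j)=\vartheta^j+\vartheta^{2t-j}$, with $t$ so large that $3f(1)\le\rho_1f(0)$. To a vertex at distance $j$ from the nearest vertex of degree 3, assign $f(\min\{j,t\})$. For $\ell\ge2t+2$, the resulting positive vector $\psi$ satisfies $A\psi\le\rho_1\psi$. □

Let $H$ be a loopless $K$-regular multigraph with $N$ vertices, where $K\ge2$, and let $0\le r\le K$. We will simulate the form
$$f_H(p)=p^\top(A_H-rI)p .$$

Take a complete binary tree of depth $\lceil\log_2K\rceil$, and call its leaves *ports*. Join a new *root* to its top vertex, and replace every edge by a path of length $\ell$. Call this tree $T$. Form a graph $W$ from one copy of $T$ for each vertex of $H$. For every edge of $H$, add an edge between ports of the two corresponding copies, using no port twice.

To each copy of $T$ we add a *terminal* vertex and a copy of a graph $F$ from Proposition 5, specified in the proof below. The terminal is joined to the root of $T$ and to the tuned vertex of $F$. A tree, its terminal and its copy of $F$ form a *block*. The resulting graph $G=G(H,r,\ell)$ is simple and has maximum degree at most $d$.

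**Proposition 7. (Simulation).** *Suppose that $\varepsilon:=K^2\tau^\ell$ is below a suitable constant. Then $F$ can be chosen, depending only on $K,r,\ell$, so that $G$ has $n=O(NK\ell)$ vertices and the following holds. There are a number $0<w=O(\tau^{2\ell})$, a symmetric $N\times N$ matrix $M$, and a nonnegative $n\times N$ matrix $P$ whose terminal rows form the identity, such that:*

*(i) If $\xi\in\mathbb R^n$ has terminal entries $y$, and $z=\xi-Py$, then*
$$P^\top B\xi=My,\qquad \xi^\top B\xi=y^\top My+z^\top Bz,\qquad z^\top Bz\le-c_1\|z\|^2,$$
*where $c_1>0$ is a constant.*

*(ii) $\|M-w(A_H-rI)\|=O(w\varepsilon)$.*

*(iii) $\|P-P_0\|=O(\varepsilon)$, where column $u$ of $P_0$ vanishes outside block $u$ and equals a vector $h\ge0$ on it. The vector $h$ depends only on $K,r,\ell$, and $m:=e^\top h\ge1$.*

*Proof.* Deleting the terminals leaves $W$ and the copies of $F$. By Lemma 6 and Proposition 5, this graph has $\lambda_1\le\rho-c_1$. Define $Py$ as the unique extension of $y$ for which $BPy$ vanishes off the terminals. It is nonnegative for $y\ge0$ by (4). Then (i) holds with the Schur complement
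$$M=(\hat g-\rho)I+R_W[\text{roots},\text{roots}],$$
where $\hat g$ is the response of $F$.

Put $a=R_T(\text{root},\text{port})$, $\alpha_0=R_T(\text{root},\text{root})$, and let $\alpha_1$ be the diagonal entry of $R_T$ at a port. By symmetry, the choice of port does not matter. By (4), entries of $R_T$ between vertices at distance at least $\ell$ are $O(\tau^\ell)$, and $a\ge\rho^{-|T|}$. Closed walks of length less than $\ell$ from a leaf are the same as those from the end of a long path. Hence $\alpha_0,\alpha_1=\theta+O(\tau^\ell)$. Set $w=a^2/(1-\alpha_1^2)$.

Let $J$ be the adjacency matrix of the matching on the used ports. Let $Z$ be the incidence matrix between used ports and vertices of $H$. Then
$$J^2=I,\qquad Z^\top Z=KI,\qquad Z^\top JZ=A_H .$$
Let $R_0$ be the resolvent of the disjoint copies of $T$, and let $\Pi$ be its restriction to the used ports. We have $\|\Pi-\alpha_1I\|=O(K\tau^\ell)$ and $(J-\alpha_1I)^{-1}=(J+\alpha_1I)/(1-\alpha_1^2)$. The Woodbury identity gives
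$$R_W[\text{roots},\text{roots}]=\alpha_0I+a^2Z^\top(J-\Pi)^{-1}Z=\alpha_0I+w(A_H+\alpha_1KI)+O(w\varepsilon).$$
Choose $F$ by Proposition 5 with precision $w\tau^\ell$ and target
$$g=\rho-\alpha_0-w(\alpha_1K+r)=1/\theta+O(\varepsilon)\in[\theta,\rho].$$
This proves (ii), and $|F|=O(|T|)=O(K\ell)$.

Define $P_0$ like $P$, but with the matching edges removed. The nonzero rows of $P-P_0$ are given by the root columns of $R_W-R_0$. By the resolvent identity, their norm is at most $\|R_W\|\,a\,\|JZ\|=O(\varepsilon)$. This proves (iii). □

**Corollary 1. (Transfer of values).** *Suppose that $\delta:=K\sqrt n\,\varepsilon$ is below a suitable constant.*

*(a) Let $x\in\Delta^n$ have terminal entries $y$ and satisfy $x^\top Bx\ge0$. Then $p=my$ satisfies*
$$e^\top p=1+O(\delta),\qquad (m^2/w)\,x^\top Bx\le f_H(p)+O(\delta).$$

*(b) For every $p\in\Delta^N$ there is $x\in\Delta^n$, with terminal entries $y$, such that*
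$$my=(1+O(\delta))p,\qquad (m^2/w)\,x^\top Bx=f_H(p)+O(\delta).$$

*Proof.* (a) By (i) and (ii), $c_1\|z\|^2\le y^\top My=O(wK)$, so $\|z\|=O(\varepsilon)$. With (iii) this gives $\|x-P_0y\|=O(\varepsilon)$. Summing coordinates proves the first assertion. The second follows from $x^\top Bx\le y^\top My$.

(b) Take $x=Pp/(e^\top Pp)$ and use $e^\top Pp=m+O(\sqrt n\,\varepsilon)$. □

## 5 Above the threshold

### 5.1 Hardness

*Proof of Theorem 1(b), complexity.* The maximum independent set problem is NP-hard on cubic graphs [14]. Let $H$ be the complement of a cubic graph with a large number $N$ of vertices, and let $\omega$ be its clique number. Take $K=N-4$, $r=0$ and $\ell=N$. For rational $\rho$, the graph $G$ and the rational numbers $m,w$ can be computed in polynomial time. Moreover, $\delta=N^{O(1)}\tau^N$.

The Motzkin–Straus theorem [15] states that $\max_{\Delta^N}f_H=1-1/\omega$. By Corollary 1, the optimal value $\mu^*$ of (1) is positive and satisfies
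$$(m^2/w)\,\mu^*=1-1/\omega+o(N^{-2}).$$
The possible values of $1-1/\omega$ differ by at least $N^{-2}$. Thus one comparison of $\mu^*$ with a rational number decides whether $\omega$ reaches a given integer. An approximation of $\mu^*$ with relative error $1/(4N^2)$ also determines $\omega$. □

### 5.2 Exponentially many communities

To obtain $2^{\Omega(n)}$ solutions, the blocks must have constant size. We therefore solve the problem on one fixed graph and lift the solution to large covers.

*Proof of Theorem 1(b), counting.* Let $D$ be a large fixed power of 4, and put $r=2\sqrt D+1$. By the Gilbert–Varshamov bound [12], there is a linear code $\mathcal C\subseteq\mathbb F_2^D$ of dimension at least $3D/4$ whose nonzero words have weight $|c|>r$. We may assume that no coordinate vanishes identically, replacing any such coordinate by a copy of a nonvanishing one. Put $\mathcal C_k=\{b\in\mathcal C:b_k=0\}$.

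Let $\Gamma$ be a $D$-regular bipartite multigraph with a proper edge coloring in $D$ colors. Write $v^k$ for the neighbor of $v$ along color $k$. Define $H(\Gamma)$ on $V(\Gamma)\times\mathcal C$ as follows: for each $k$ and each $b\in\mathcal C_k$, one edge labeled $(k,b)$ joins $(v,c)$ and $(v^k,c+b)$. This multigraph is regular of degree $K=D|\mathcal C|/2$, which is a power of two.

Label the ports of $T$ by the pairs $(k,b)$. The first branchings encode $k$, and the later ones encode the coordinates of $b$ in a basis of $\mathcal C_k$. Let $G(\Gamma)=G(H(\Gamma),r,\ell)$, where each edge uses the ports that carry its label. All estimates below are for $\ell\to\infty$ and are uniform in $\Gamma$.

*Step 1: a solution on a small graph.* Let $\Gamma_0$ consist of two vertices joined by $D$ parallel edges. Put $H_0=H(\Gamma_0)$ and $G_0=G(\Gamma_0)$. Then $G_0$ has $O(\ell)$ vertices, so $\delta\to0$ for this graph.

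Let $p^*$ put mass $1/2$ on each of the two vertices $(v,0)$. The entry of $(A_{H_0}-rI)p^*$ at $(v,c)$ is $(D-r)/2$ if $c=0$. Otherwise it is the smaller number $(D-|c|)/2$. Also, $f_{H_0}$ is strictly concave on the segment supporting $p^*$. So $p^*$ is the unique maximizer of $f_{H_0}$ on the intersection of the simplex with some closed ball $\mathcal B$ centered at $p^*$.

Let $x^0$ maximize (1) on $G_0$ under the additional constraint $my\in\mathcal B$, and let $\mu$ be its value. Corollary 1 gives
$$my\to p^*,\qquad (m^2/w)\,\mu\to(D-r)/2>0 .$$
For large $\ell$ the additional constraint is inactive, so $x^0$ is a local maximizer of (1).

*Step 2: slack in the unused blocks.* Put $s=\mu e-Bx^0$. By (2), $0\le s_i\le\mu$ for all $i$. For $u=(v,c)$ with $c\ne0$, Proposition 7 yields
$$[P^\top s]_u=\mu[P^\top e]_u-[My]_u=\mu m\Big(\frac{|c|-r}{D-r}+o(1)\Big).$$
Replacing $P$ by $P_0$ changes the left side by $O(\varepsilon\sqrt\ell\,\mu)=o(\mu)$. Hence $\sum_ih_is_i=\Omega(\mu)$ on block $u$. This block therefore contains a vertex $i_u$ with
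$$s_{i_u}>0,\qquad h_{i_u}=\Omega(1/\ell). \tag{8}$$

*Step 3: lifting.* By Marcus, Spielman and Srivastava [13], for every $\nu=2^jD$ there is a $D$-regular bipartite graph $\Gamma$ on $2\nu$ vertices whose second largest eigenvalue is at most $2\sqrt{D-1}$. Sending each vertex of $\Gamma$ to its side induces a $\nu$-fold covering $\pi:G(\Gamma)\to G_0$. The point $x=(x^0\circ\pi)/\nu$ is feasible on $G(\Gamma)$. It satisfies (2) with value $\mu/\nu>0$ and slack $(s\circ\pi)/\nu$. Thus (8) holds in every block $(v,c)$ with $c\neq0$.

Let $Y$ be the space of vectors that vanish wherever the slack is positive. For $\xi\in Y$, write $\xi=Py+z$ as in Proposition 7. Split $y=y'+y''$, where $y'$ collects the entries at the vertices $(v,0)$. For $u=(v,c)$ with $c\ne0$, we have
$$0=\xi_{i_u}=h_{i_u}y_u+[z+(P-P_0)y]_{i_u}.$$
By (8), therefore,
$$\|y''\|^2=O(\ell^2)\big(\|z\|^2+\varepsilon^2\|y\|^2\big).$$
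The vertices $(v,0)$ induce a copy of $\Gamma$ in $H=H(\Gamma)$. If $e^\top y'=0$, the eigenvalue bound gives
$$f_H(y)\le-\|y'\|^2+2K\|y'\|\|y''\|+K\|y''\|^2\le-\tfrac12\|y\|^2+O(\|y''\|^2).$$
Combining these estimates with Proposition 7, we find
$$\xi^\top B\xi\le w\big(-\tfrac12+O(\varepsilon+\ell^2\varepsilon^2)\big)\|y\|^2+\big(O(w\ell^2)-c_1\big)\|z\|^2 .$$
Fix $\ell$, independently of $\Gamma$, so large that both coefficients are negative. Then $B$ is negative definite on a subspace of $Y$ of codimension at most one.

Now let $\xi\in Y\setminus\{0\}$ satisfy $e^\top\xi=0$. We have $x\in Y$, $x^\top Bx>0$ and $x^\top B\xi=0$. If $\xi^\top B\xi\ge0$, then $B$ would be positive semidefinite on a two-dimensional subspace of $Y$, which is impossible. So the second-order sufficient condition holds, and $x$ is a strict local maximizer.

*Step 4: symmetry.* Consider the families $\varphi=(\varphi_v)\in\mathcal C^{V(\Gamma)}$ that satisfy $\varphi_v+\varphi_{v^k}\in\mathcal C_k$ for all $v$ and $k$. This imposes one linear equation for each edge of $\Gamma$. The families therefore form a space of dimension at least $2\nu\cdot3D/4-\nu D=\nu D/2$.

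Given $\varphi$, map block $(v,c)$ to block $(v,c+\varphi_v)$, sending port $(k,b)$ to port $(k,b+\varphi_v+\varphi_{v^k})$. By our labeling, this permutation of the ports extends to an automorphism of $T$ fixing the root. The map also preserves the edges between ports, so it is an automorphism of $G(\Gamma)$.

The image of $x$ is thus a strict local maximizer. Among the terminals $(v,\cdot)$, its unique largest entry is at $(v,\varphi_v)$. Different families $\varphi$ hence give different strict local maximizers, and so different supports.

We have found at least $2^{\nu D/2}$ robust dominant sets on $O(\nu)$ vertices. Adding isolated vertices preserves them, because their values are positive. Since $\nu$ runs through a geometric progression, this covers all large $n$. □

**Corollary 2. (With weights, no small radius is safe).** *If edge weights in $(0,1]$ are allowed, the conclusions of Theorem 1(b) hold for every $0<\rho<d$, even when all edges have the same weight.*

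*Proof.* Choose a rational $\rho'$ with $\max\{\rho,3/\sqrt2\}<\rho'<d$, and give every edge the weight $\rho/\rho'$. The objective matrix becomes $(\rho/\rho')(A-\rho'I)$. □

**Remark 2.** The connectedness argument and inequality (3) hold for every radius. So only $O(n)$ robust dominant sets have a value above any fixed positive constant. The lower bounds necessarily concern large communities with small positive value.

## 6 Conclusions

Ball uncertainty keeps dominant set clustering within the class of StQPs, but it can change the complexity on a given class of networks. On unweighted graphs of maximum degree $d$, the linear number of solutions and polynomial solvability persist for radii below $3/\sqrt2$. Between $3/\sqrt2$ and $d$, the number of solutions can be exponential and the problem is NP-hard, with the complexity statements understood for rational radii.

We leave open the number of solutions at $\rho=3/\sqrt2$, the existence of a constant-factor approximation above the threshold, and the complexity on planar graphs.
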